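# Boolean Satisfiability under Total Symmetry: A Dichotomy Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmented clause stands for all of the images of one clause under a group of permutations of the literals. We determine the worst-case complexity of satisfiability when the entire theory is the orbit of one constraint, given by a fixed Boolean relation, and the group is transitive on the variables. For every relation, the problem is either in P or NP-complete. It is in P if a constant assignment suffices or if an averaging argument reduces the relation to parity constraints. In every other case it is NP-complete, even when each variable occurs a bounded number of times. In particular, satisfiability of a single augmented clause is NP-complete for every fixed clause length of at least three. The proof hides an arbitrary formula in the signs of a symmetric system of equations. It then merges the orbits of that system into one, using a rigidity theorem for polymorphisms on a slice of the Boolean cube.

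## 1. Introduction

Dixon, Ginsberg, Luks and Parkes (2004) proposed that the structure of a satisfiability problem be recorded as a group. Their *augmented clause* $(c,G)$ represents every image of the clause $c$ under the group $G$, and their solver ZAP reasons with such pairs directly. Pigeonhole, parity and clique coloring problems all have short refutations in this language. The authors asked whether the compact group description of parity constraints is connected to their tractability. Behind this lies a broader question: when does symmetry make satisfiability easy?

We answer the question for theories in which all constraints are equivalent under the group, and so are all variables. The following table gives some instances of the result.

| constraint on literals | unrestricted | one orbit |
|---|---|---|
| **clause of length two** | P | P |
| **parity** | P | P |
| **exactly one of three** | NP-complete | P |
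| **clause of length $s\ge3$** | NP-complete | NP-complete |
| **cardinality:** $\sum_1^s l_i\ge k$, with $s\ge3$ and $1\le k\le s/2$ | NP-complete | NP-complete |
| **modularity:** $\sum_1^s l_i\equiv b \pmod k$, with $k\ge3$ and $s\ge2k$ | NP-complete | NP-complete |

The parameters in each row are fixed. The columns have the following meanings:

1. **Unrestricted** refers to arbitrary conjunctions of constraints of the given type. These entries follow from the theorem of Schaefer (1978).
2. **One orbit** refers to the images of a single constraint under a group that is transitive on the literals. These entries follow from Theorem 2.4, which classifies every Boolean relation, both for such groups and for transitive groups that never change signs.

Some comments on the hardness results:

- They do not come from succinctness. A constraint of fixed length has polynomially many images, and the results hold when all of them are written out.
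- Ordinary gadget reductions do not apply. The constraints of a gadget play different roles, whereas ours must be indistinguishable.
- They concern the worst case. The reductions are polynomial, but of very large degree.

Earlier hardness results for symmetric inputs have a different character. Codenotti, Gerace and Vigna (1998) showed that clique number and chromatic number are hard to compute on circulant graphs, and Godsil and Rooney (2017) treated other Cayley graphs. Their reductions store the input in the connection set, so the translation group has a growing number of orbits on edges. Gottesman and Irani (2009) proved hardness for translation-invariant tilings, where the input is the binary size of an exponentially large grid. Urquhart (1999) proved lower bounds for the symmetry rule of Krishnamurthy (1985) using formulas designed to lack global symmetry. We know of no published classification for a single orbit of constraints.

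Section 2 states the dichotomy and proves its easy half. Section 3 collects the results that we borrow. In Section 4 we encode an arbitrary formula in a system of equivalent local constraints. Section 5 gives the rigidity theorem, and Section 6 uses it to convert that system into one orbit of any relation on the hard side of the dichotomy. Section 7 concludes. Longer proofs are in the appendix.

## 2. Augmented Constraints

Let $W_n$ be the group of permutations of the $2n$ literals on $n$ variables that commute with negation. Its subgroup $S_n$ consists of those that change no signs. We write $l^g$ for the image of $l$ under $g$.

**Definition 2.1** *Fix $R\subseteq\{0,1\}^s$. An* augmented constraint *is a pair $(R(l_1,\dots,l_s),G)$, where the $l_j$ are literals, not necessarily distinct, and $G\le W_n$ is given by generators. Its* instances *are the constraints $R(l_1^g,\dots,l_s^g)$ for $g\in G$. A* solution *is an assignment that satisfies every instance.*

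*$\mathrm{Lit}(R)$ is the problem of deciding whether there is a solution when $G$ is transitive on the literals. $\mathrm{Var}(R)$ is the same problem when the $l_j$ are variables and $G\le S_n$ is transitive on the variables.*

The instances can be listed in polynomial time, so both problems are in NP. Together they cover every group that is transitive on the variables. If such a group has two orbits of literals, we can declare one orbit positive and absorb the signs of the $l_j$ into $R$.

**Definition 2.2** *A probability distribution on $R$ is* level *if its $s$ coordinates have the same mean, and* centered *if they all have mean $1/2$. We denote by $R^{\rm lev}$ and $R^{\rm cen}$ the unions of the supports of the level and centered distributions respectively.*

**Proposition 2.3** *Replacing $R$ with $R^{\rm lev}$ does not change the solutions of an input to $\mathrm{Var}(R)$. The same holds for $R^{\rm cen}$ and $\mathrm{Lit}(R)$.*

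**Proof.** Evaluate a solution on $(l_1^g,\dots,l_s^g)$ for a uniformly random $g\in G$. Each $l_j^g$ is a uniformly random variable in the first case and a uniformly random literal in the second. The resulting distribution is therefore level or centered, and its support includes the tuple assigned to every instance. □

Call a relation *affine* if it is the solution set, possibly empty, of a system of equations mod 2. As an example, the relation

$$(x\vee y)\ \wedge\ (z+u+v\equiv xy \pmod 2)$$

is not affine, and its unrestricted problem on literals is NP-complete. In a centered distribution, however, $x\vee y$ forces $x\ne y$. The product $xy$ vanishes, and only parity constraints remain. Unless P = NP, this kind of averaging accounts for every nontrivial tractable case.

**Theorem 2.4** *Let $R$ be a Boolean relation.*

1. *$\mathrm{Lit}(R)$ is in P if $R^{\rm cen}$ is affine, and is NP-complete otherwise.*
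2. *$\mathrm{Var}(R)$ is in P if $R$ contains a constant tuple or $R^{\rm lev}$ is affine, and is NP-complete otherwise.*

*The NP-complete cases remain so when the number of instances containing any one variable is bounded by a suitable constant depending only on $R$.*

The polynomial cases follow from Proposition 2.3 and Gaussian elimination. For a clause of length $s\ge3$, the relation $R^{\rm cen}=R$ has $2^s-1$ tuples and is not affine. Hence:

**Corollary 2.5** *For each fixed $s\ge3$, satisfiability of a single augmented clause of length $s$ is NP-complete. Unless NP = coNP, no sound proof system with polynomial-time checking has polynomial-size refutations of all such clauses that are unsatisfiable.*

Both hardness claims will follow from one construction for the following relations.

**Definition 2.6** *$R$ is* reduced *if it contains no constant tuple, is not affine, and equals $R^{\rm lev}$.*

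The level distributions form a rational polytope. For reduced $R$ we can therefore fix a rational level distribution $\nu$ whose support is all of $R$. Its common mean $p$ satisfies $0<p<1$.

## 3. Some Concepts from the Theory of Boolean Functions

We apply a function $f:\{0,1\}^N\to\{0,1\}$ to an $N\times s$ matrix by applying it to each column. It is a *polymorphism* of $R$ if the result is in $R$ whenever all of the rows are. A *dictator* is a function of the form $x_i$ or $1-x_i$.

Post (1941) showed that if a relation has a polymorphism depending on at least two arguments, then it is preserved by conjunction, disjunction, ternary majority or ternary parity. This gives:

**Proposition 3.1** *Every polymorphism of a reduced relation is a dictator.*

On a product probability space, the noise operator $T_\rho$ averages a function after independently resampling each coordinate with probability $1-\rho$. It multiplies the degree $d$ part of the usual orthogonal decomposition by $\rho^d$. The *influence* of a coordinate is the expected variance of the function when all other coordinates are fixed. A *$\mu$-random matrix* has independent rows with distribution $\mu$. We denote its columns by $x^1,\dots,x^s$.

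A distribution $\mu$ on $A_1\times\dots\times A_s$, with each $A_j$ finite, has an *Abelian embedding* if there are maps $\sigma_j$ from $A_j$ to an Abelian group, not all constant, such that $\sum_j\sigma_j(\tau_j)=0$ for every $\tau$ in its support.

**Theorem 3.2 (Bhangale, Khot, Liu, & Minzer, 2024)** *Suppose that $\mu$ has no Abelian embedding. For every $\epsilon>0$ there are $d$ and $\delta>0$, independent of the number of rows, with the following property. If $|f_j|\le1$ for all $j$ and $|\mathbb E\prod_jf_j(x^j)|\ge\epsilon$ for a $\mu$-random matrix, then the part of each $f_j$ of degree at most $d$ has $L^2$ norm at least $\delta$.*

In the next two results, $x$ is a $\nu$-random matrix. The matrix $z$ has independent Gaussian rows with the same mean and covariance as $\nu$.

**Theorem 3.3 (Mossel, O'Donnell, & Oleszkiewicz, 2010; Mossel, 2010)** *For all $\delta,\epsilon>0$ there is a $\theta>0$ with the following property. Let $f_j:\{0,1\}^N\to[0,1]$, and suppose that every influence of every $T_{1-\delta}f_j$ is at most $\theta$. Let $F_j$ be the multilinear extension of $T_{1-\delta}f_j$, truncated to $[0,1]$. Then $|\mathbb Ef_j(x^j)-\mathbb EF_j(z^j)|\le\epsilon$ and*

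$$\Big|\mathbb E\prod_jT_{1-\delta}f_j(x^j)-\mathbb E\prod_jF_j(z^j)\Big|\le\epsilon .$$

**Theorem 3.4 (Chen, Dafnis, & Paouris, 2015)** *If the correlation matrix of $\nu$ has least eigenvalue $\kappa>0$, then $\mathbb E\prod_jF_j(z^j)\ge\prod_j(\mathbb EF_j(z^j))^{1/\kappa}$ for all measurable $F_j$ with values in $[0,1]$.*

Finally, the *slice* $\Omega_N$ is the set of vectors in $\{0,1\}^N$ with exactly $pN$ ones, under the uniform measure.

**Proposition 3.5 (Lee & Yau, 1998; see Filmus, 2016)** *The real functions on $\Omega_N$ are the orthogonal sum of* levels *$V_d$, $0\le d\le\min(p,1-p)N$. The level $V_d$ is spanned by the coordinate permutations of*

$$\chi_d(a)=\prod_{i=1}^d(a_{2i-1}-a_{2i}).$$

1. *An operator commuting with coordinate permutations is scalar on each $V_d$.*
2. *Swapping two independent uniformly random coordinates acts on $V_d$ as $1-2d(N+1-d)/N^2$.*
3. *On $V_0+\dots+V_d$ we have $\|f\|_4\le C_d\|f\|_2$, where $C_d$ depends only on $d$ and $p$.*

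## 4. Hiding a Formula in a Symmetric System

Our first step ignores $R$ and allows complicated local constraints.

**Definition 4.1** *A* $\Delta$-homogeneous system *has a set of* sites. *Each site $t$ has a* window *of at most $\Delta$ Boolean variables and a set $\Sigma_t$ of allowed assignments to that window. A group $G$, given by generators, acts on the sites and literals, respecting negation, windows and allowed assignments. We require that:*

1. *Each variable is in between $1$ and $\Delta$ windows, and the graph of overlapping windows is connected.*
2. *Each $\Sigma_t$ is closed under complementation, and distinct literals of the window define distinct nonconstant functions on $\Sigma_t$.*
3. *$G$ is transitive on the sites, and each generator fixes a site or a literal.*

*The system is* satisfiable *if some assignment is allowed at every site.*

It is not obvious that such a system has room for an arbitrary input. For comparison, there are only $n^{O(\log n)}$ connected Cayley graphs of fixed valency on at most $n$ vertices (Potočnik, Spiga, & Verret, 2017).

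The room comes from sign changes. Consider equations $Dy=f$ mod 2 on a torus, where $D$ commutes with translations. Suppose that every translate of $f$ differs from $f$ by an element of the image of $D$. Then each translation, followed by suitable negations of the variables $y$, is a symmetry of the equations.

This device is familiar from Tseitin's formulas, where it moves an odd charge around a graph (Cai, Fürer, & Immerman, 1992; Urquhart, 1999). There it stores one bit. A different operator stores many.

Let $m\ge2$ be a power of two, and let $Z=(\mathbb Z/2m)^4$, with unit vectors $e_i$. For $y:Z\to\mathbb F_2$, define

$$(Dy)(u)=\sum_{\pm,\pm}y(u\pm e_1\pm e_2)+\sum_{\pm,\pm}y(u\pm e_3\pm e_4).$$

**Lemma 4.2** *There are explicit functions $f_0,\dots,f_{m-2}$ on $Z$ that are linearly independent modulo $\operatorname{im}D$ and are each fixed modulo $\operatorname{im}D$ by every map $u\mapsto c\pm u$.*

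In commutative algebra, spaces of this kind are studied as socles of Frobenius powers (Li, 2013). We use the $f_i$ to store the coefficients of a system of bilinear equations, and obtain:

**Proposition 4.3** *There are a constant $\Delta$ and a polynomial-time algorithm that converts any 3-CNF formula into an equisatisfiable $\Delta$-homogeneous system.*

## 5. Polymorphisms on a Slice

Let $R$ be reduced. The standard gadget for $R$ has one variable for each vector in $\{0,1\}^N$ and one constraint for each matrix with rows in $R$. Its solutions are the polymorphisms (Jeavons, Cohen, & Gyssens, 1997; compare the long code of Bellare, Goldreich, & Sudan, 1998). To leave a single orbit under row permutations, we must fix the number of times that each row appears.

**Definition 5.1** *For a rational distribution $\mu$ on Boolean tuples, an* exact $\mu$-matrix *with $N$ rows contains each tuple $\tau$ exactly $N\mu(\tau)$ times. A* slice polymorphism *is a function $\varphi:\Omega_N\to\{0,1\}$ that maps every exact $\nu$-matrix into $R$.*

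It matters that $\nu$ has full support. Suppose that $R$ is not-all-equal on three bits and that we use only the tuples of weight one. For generic real weights $w_i$, the sign of $\sum_iw_i(a_i-\frac13)$ then satisfies every constraint, because the three sums add to zero.

The property that we need concerns the *swap relation* $a+b=c+d$ on four bits, with addition over the integers. Let $\lambda$ be the distribution in which $a,b$ are independent bits of mean $p$, and $(c,d)$ is $(a,b)$ in random order. Its support is the whole swap relation.

**Theorem 5.2** *For every reduced $R$ there is an $M$, with $M\nu$ and $M\lambda$ integral, such that every slice polymorphism on $\Omega_M$ maps every exact $\lambda$-matrix into the swap relation.*

The proof has two cases, distinguished by a lattice.

**Definition 5.3** *Two positions of $R$ are* twins *if they agree in every tuple or disagree in every tuple. Let $R'\subseteq\{0,1\}^{s'}$ be the projection of $R$ onto one position from each class of twins. Let $\Lambda\le\mathbb Z^{s'}$ be generated by the differences of tuples of $R'$.*

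If $\Lambda$ is a proper subgroup, then $R'$ satisfies a linear equation modulo some prime. This forces slice polymorphisms to be polynomials of bounded degree.

**Proposition 5.4** *If $\Lambda\ne\mathbb Z^{s'}$, there is a $B$ such that the following holds whenever $N$ is large and $B$ divides every $N\nu(\tau)$. Partition the coordinates arbitrarily into blocks of size $B$. On the vectors that are constant on each block, every slice polymorphism depends on at most one block.*

In the other case, Theorem 3.2 lets us turn a slice polymorphism into an approximate polymorphism on the whole cube. We show that this is close to a dictator, and then remove the error.

**Proposition 5.5** *If $\Lambda=\mathbb Z^{s'}$, there is an $N_0$ such that, for all large multiples $N$ of $N_0$, every slice polymorphism on $\Omega_N$ is a dictator.*

**Proof of Theorem 5.2.** Take $M$ large and sufficiently divisible. In the first case, partition an exact $\lambda$-matrix into blocks of $B$ equal rows. In either case, the result of applying the slice polymorphism is a row, a complemented row or a constant tuple. □

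The closest earlier work is that of Alekseev and Filmus (2025), who study approximate polymorphisms under product distributions, allowing a different function in each position. Our passage from the slice to the cube follows the coupling method of Braverman, Khot, Lifshitz and Minzer (2021). Our use of sets that are dense in all large subcubes follows Hązła, Holenstein and Mossel (2018).

## 6. Merging the Orbits

Fix a reduced $R$, the number $M$ from Theorem 5.2, and a $\Delta$-homogeneous system with group $G$.

Create a *point* at the site $t$ for each function $h:\Sigma_t\to\{0,1\}$. If $h$ is the truth value of a literal, the point is that literal, shared by all of the sites whose windows contain it. All other points are private to their sites. Let $L$ be the set of points.

The group $G$ acts on $L$ and commutes with the negation $h\mapsto1-h$. Each generator fixes a point, since a generator that fixes a site fixes its constant functions. A tuple of points at one site is a *local $R$-tuple* if its value at every $\sigma\in\Sigma_t$ is in $R$. *Local swap tuples* are defined in the same way.

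Imposing $R$ on all of the local $R$-tuples would encode the system, but with many orbits. Instead we stack representatives of all of these orbits as the rows of one matrix, and allow the group to permute the rows. The use of a power whose solutions depend on one factor goes back to Greenwell and Lovász (1974).

Fix a site $t_0$ and write $\Sigma=\Sigma_{t_0}$. Take $N=4M^{|\Sigma|}$ coordinates, four for each map $\pi:\Sigma\to\{1,\dots,M\}$. For $a\in\Omega_M$, let $\iota(a)\in L^N$ have in the coordinates for $\pi$ the point at $t_0$ given by

$$\sigma\mapsto a_{\pi(\sigma)} .$$

The wreath product $\Gamma=G\wr S_N$ acts on $L^N$ by permuting the coordinates and applying a separate element of $G$ in each. Permuting the entries of $a$ permutes the coordinates of $\iota(a)$, so all of the $\iota(a)$ lie in one $\Gamma$-orbit $Y$.

We take $Y$ as our set of variables. If $a^1,\dots,a^s$ are the columns of an exact $\nu$-matrix with $M$ rows, our augmented constraint is

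$$\big(R(\iota(a^1),\dots,\iota(a^s)),\ \Gamma\big). \tag{1}$$

**Proposition 6.1** *The augmented constraint (1) has a solution if and only if the homogeneous system is satisfiable.*

Since $N$ is bounded in terms of $R$, the construction takes polynomial time. The deduction of Theorem 2.4 is completed at the end of the appendix.

We note that Corollary 2.5 needs only the algebraic Proposition 5.4. Apply the construction for $\mathrm{Lit}$ to the relation "exactly $s-1$ of $2s-2$," with $\nu$ uniform. Permuting the columns of an exact matrix, or complementing all of them, gives another exact matrix. The orbit of this constraint is therefore equivalent to the orbit of the clause formed by its first $s$ literals.

## 7. Conclusion

We have classified satisfiability for one orbit of a fixed Boolean relation under a group that is transitive on the variables. Symmetry allows us to discard the tuples that are incompatible with averaging. What remains is trivial, a system of parity constraints, or NP-complete. In particular, the tractability of parity cannot be attributed to a compact group description alone unless P = NP.

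Two classifications remain open:

1. One orbit of constraints when the variables fall into several orbits.
2. Relations over larger domains. There a linear equation may constrain only part of the value of a variable, so the two cases of Section 5 can occur together.

## Appendix A. Proofs

**Proposition 3.1** *Every polymorphism of a reduced relation is a dictator.*

**Proof.** A constant polymorphism would give a constant tuple. So would conjunction or disjunction, applied to all of the tuples, because $0<p<1$. Closure under ternary parity would make $R$ affine.

If $R$ is closed under majority, it is defined by clauses of length at most two. No unit clause is valid. A valid implication between positions is an equality, since the means agree and $\nu$ has full support. Excluding the constant tuples requires both a positive and a negative clause, so $p=1/2$. Every defining clause then has exactly one true literal in every tuple, and $R$ is affine. Post's theorem finishes the proof. □

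**Lemma 4.2** *There are explicit functions $f_0,\dots,f_{m-2}$ on $Z$ that are linearly independent modulo $\operatorname{im}D$ and are each fixed modulo $\operatorname{im}D$ by every map $u\mapsto c\pm u$.*

**Proof.** Identify the functions on $Z$ with the group algebra $A=\mathbb F_2[t_1,\dots,t_4]/(t_i^{2m}-1)$. Put $X_i=t_i+t_i^{-1}$. Then $X_i^m=0$, and $D$ is multiplication by $X_1X_2+X_3X_4$.

Since $t_i^2=X_it_i+1$, the products $\prod_iX_i^{k_i}t_i^{\epsilon_i}$ with $0\le k_i<m$ and $\epsilon_i\in\{0,1\}$ span $A$. There are $(2m)^4$ of them, so they form a basis. Define

$$\mu_r=X_1^rX_2^{m-1}X_3^{m-1-r},\qquad f_r=\mu_r\prod_{i=1}^4(1+t_i)\qquad(0\le r\le m-2).$$

Modulo $D$, we can trade $X_1X_2$ for $X_3X_4$. We have $X_2\mu_r=0$, and one reverse trade turns $X_4\mu_r$ into a multiple of $X_2^m$. Making $r$ trades in $X_3\mu_r$, or $r+1$ trades in $X_1\mu_r$, gives a multiple of $X_3^m$. Thus $X_i\mu_r\in DA$ for every $i$.

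Because $(1+t_i)^2=t_iX_i$, it follows that $(1+t_i)f_r\in DA$. This is invariance under translation. The map $u\mapsto-u$ fixes each $X_i$ and sends $f_r$ to its translate $(t_1t_2t_3t_4)^{-1}f_r$.

Now suppose that $\sum_rc_rf_r\in DA$. Taking the components with all $\epsilon_i=0$ shows that $\sum_rc_r\mu_r$ is a multiple of $D$ in $\mathbb F_2[X_1,\dots,X_4]/(X_i^m)$. Map this ring to $\mathbb F_2[u,v,\xi]/(u^m,v^m)$ by

$$(X_1,X_2,X_3,X_4)\mapsto(u\xi,\ v,\ u,\ v\xi).$$

Then $D\mapsto0$ and $\mu_r\mapsto(uv)^{m-1}\xi^r$, so every $c_r$ is zero. □

**Proposition 4.3** *There are a constant $\Delta$ and a polynomial-time algorithm that converts any 3-CNF formula into an equisatisfiable $\Delta$-homogeneous system.*

**Proof.** Write the formula as quadratic equations over $\mathbb F_2$, using one new unknown per clause. Introduce copies $a_i'$ of the unknowns $a_i$, and two further unknowns $a_0,a_0'$. The equations $a_0a_0'=1$ and $a_ia_0'+a_0a_i'=0$ force $a_0=a_0'=1$ and $a_i=a_i'$. We can therefore write the whole system as

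$$\sum_{i,j}Q_{ijk}\,a_ia_j'=b_k\quad\text{for all }k. \tag{2}$$

After padding, all indices range over $0,\dots,m-2$ for a polynomially bounded power of two $m$.

**The system.** The sites are the elements $t=(u,v,w)$ of the twelve-dimensional torus $Z^3$. Let $D_1,D_2,D_3$ denote $D$ acting on $u,v,w$ respectively. Put

$$f(u,v,w)=\sum_{i,j,k}Q_{ijk}f_i(u)f_j(v)f_k(w),\qquad g(u,v,w)=[u=v=0]\sum_kb_kf_k(w).$$

Each site has variables $\alpha(t),\beta(t),y_1(t),\dots,y_4(t)$. Each grid edge $e$ along which $w$ is constant has a variable $z(e)$, and $\partial z(t)$ denotes the sum of these variables over the edges at $t$. The conditions at $t$ are:

1. $D_1\alpha(t)=D_2\beta(t)=0$.
2. $\alpha(t)=\alpha(t')$ for each grid neighbor $t'$ with the same $u$, and $\beta(t)=\beta(t')$ for each grid neighbor with the same $v$.
3. $\alpha\beta\cdot(f+D_1y_1+D_2y_2+D_3y_3)=g+D_3y_4+\partial z$ at $t$, with products taken pointwise.

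We also put an unconstrained variable on every grid edge and include it in the windows of both endpoints. The windows have bounded size and bounded overlap, and their overlap graph is connected.

**Correctness.** Conditions 1 and 2 say that $\alpha=\alpha(u)$ and $\beta=\beta(v)$ lie in $\ker D$. Since $D$ is symmetric, $\ker D=(\operatorname{im}D)^\perp$. Given a solution, put $a_i=\langle\alpha,f_i\rangle$ and $a_j'=\langle\beta,f_j\rangle$. Summing condition 3 over $u$ and $v$ gives

$$\sum_k\Big(b_k+\sum_{i,j}Q_{ijk}a_ia_j'\Big)f_k\in\operatorname{im}D .$$

By Lemma 4.2, (2) holds.

Conversely, given a solution of (2), independence lets us choose $\alpha,\beta\in\ker D$ with these inner products. Set every $y_i=0$. The function $\alpha\beta f+g$ sums to zero on each layer of constant $w$. Each layer is a connected graph, so this function equals $\partial z$ for some $z$.

**Symmetry.** Let $\gamma(t)=c-t$. By Lemma 4.2 there are functions $\eta_i$ and $\zeta$ with

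$$f\circ\gamma+f=D_1\eta_1+D_2\eta_2+D_3\eta_3,\qquad g\circ\gamma+g=D_3\eta_4+\partial\zeta .$$

For the second equation we also use the fact that the sum of two point masses in one layer is the boundary of a path. Gaussian elimination finds such functions.

Since $\gamma$ commutes with the $D_i$ and $\partial$, the substitution

$$y_i(t)\mapsto y_i(\gamma t)+\eta_i(t),\qquad z(e)\mapsto z(\gamma e)+\zeta(e),$$

with all other variables moved by $\gamma$ without change of sign, carries the conditions at $t$ to those at $\gamma t$.

Let $G$ be generated by these substitutions for $c=0$ and for the twelve unit vectors. It is transitive on the sites. The first generator fixes the site $0$. Each of the others fixes the unconstrained variable on the edge $\{0,c\}$.

Finally, replace each variable $x$ with a sum $x'+x''$ of two new variables, applying the sign changes of $x$ to $x'$. Each $\Sigma_t$ is now closed under complementation. No original variable is forced by the conditions at one site: $\alpha$ and $\beta$ can be either constant, and any one of the $z(e)$ can restore condition 3. Moreover, $x'$ and $x''$ can always be flipped together. Hence distinct literals define distinct nonconstant functions on $\Sigma_t$. □

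Given $d$ disjoint pairs of coordinates, the corresponding *$d$-fold difference* of a function $\sigma$ at $a$ is $\sum_I(-1)^{|I|}\sigma(a^I)$. Here $I$ ranges over the sets of pairs, and $a^I$ is obtained by swapping the entries within each pair in $I$.

For a polynomial of degree at most $d$, all $(d+1)$-fold differences vanish. The following converse is essentially a standard fact about inclusion matrices (compare Wilson, 1990).

**Lemma A.1** *A field-valued function on the Boolean vectors of a given length and weight is a polynomial of degree at most $d$ if all of its $(d+1)$-fold differences vanish.*

**Proof.** We use induction on the length, with degree $-1$ meaning the zero function. If the vectors have at most $d$ ones or at most $d$ zeros, the indicator of each vector has degree at most $d$.

Otherwise, let $P$ be a polynomial of degree at most $d$ that agrees with $\sigma$ where the last coordinate $a_N$ is zero. Consider $\sigma-P$ where $a_N=1$. Up to sign, each of its $d$-fold differences on pairs with unequal entries is a $(d+1)$-fold difference of $\sigma-P$, obtained by pairing the last coordinate with an unused zero. These vanish, so the restriction is a polynomial $P'$ of degree at most $d-1$. Then $\sigma=P+a_NP'$. □

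**Lemma A.2** *Let $q$ be prime, and suppose that every $N\nu(\tau)\ge2s$. Let $\sigma_j:\Omega_N\to\mathbb F_q$, where $j$ ranges over the positions of $R'$. Suppose that $\sum_j\sigma_j(a^j)$ has the same value for all exact $\nu$-matrices. Then each $\sigma_j$ is a polynomial of degree less than $s$. If $\Lambda=\mathbb Z^{s'}$, each is constant.*

**Proof.** Fix $j$. For every other position $k$ of $R'$, there are two tuples that differ at $j$ and agree at $k$, since $j$ and $k$ are not twins.

Take $a\in\Omega_N$ and $s'-1$ disjoint pairs on which $a$ has unequal entries, one for each $k$. Complete $a$ to an exact matrix with $a^j=a$ and with the two tuples for $k$ on the pair for $k$. Swapping those two rows leaves column $k$ unchanged. The alternating sum over all of the swaps therefore removes every term except $\sigma_j$. Thus the $(s'-1)$-fold differences of $\sigma_j$ vanish, and Lemma A.1 applies.

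Now let $\Lambda=\mathbb Z^{s'}$. Let $d$ be the least bound on the degrees of all of the $\sigma_j$, and suppose that $d\ge1$. By Lemma A.1, some $\sigma_j$ has a nonzero $d$-fold difference, say on the pairs $(i_r,i_r')$.

Only monomials containing one variable from each pair contribute. The difference of $\sigma_j$ at $a$ is therefore $c_j\prod_r(a_{i_r}-a_{i_r'})$, for constants $c_j$ that are not all zero. Placing arbitrary tuples of $R'$ on these pairs gives

$$\sum_jc_j\prod_{r=1}^d v^r_j=0$$

whenever each $v^r$ is a difference of two tuples. These differences span $\mathbb F_q^{s'}$, so by multilinearity the identity holds for all vectors $v^r$. Taking them all to be the $j$th unit vector gives $c_j=0$ for every $j$, a contradiction. □

**Proposition 5.4** *If $\Lambda\ne\mathbb Z^{s'}$, there is a $B$ such that, for large $N$ with every $N\nu(\tau)$ divisible by $B$, each slice polymorphism restricted to any partition into blocks of size $B$ depends on at most one block.*

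**Proof.** There are a prime $q$ and a nonzero $c\in\mathbb F_q^{s'}$ such that $c\cdot\tau$ is constant on $R'$. Lemma A.2 with $\sigma_j=c_j\varphi$ shows that $\varphi$ agrees on $\Omega_N$ with a polynomial $P$ over $\mathbb F_q$ of degree less than $s$. Let $B>s^2q$ be a power of $q$, and assume that every $N\nu(\tau)\ge(s+2)B$.

Choose $s$ of the blocks. Let $\Psi(x_1,\dots,x_s,y)$ be the value of $P$ when the chosen blocks take the values $x_i$ and all other coordinates take the value $y$. We claim that $\Psi$ is a polymorphism of $R$.

Place arbitrary tuples of $R$ on the chosen blocks and a tuple $\tau^0\in R$ on all other rows. We will make this matrix exact without altering the value of $P$ on any column. Each step changes $B$ copies of $\tau^0$ outside the chosen blocks into a tuple $\tau$ that is still in short supply.

The step is an argument of Chevalley–Warning type. At least $2B-1$ such copies are always available; take exactly that many. Let $\xi\in\{0,1\}^{2B-1}$ indicate which of them are changed, and let $E_j(\xi)$ be the resulting change in $P$ on column $j$. The function

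$$H(\xi)=\Big(\sum_{i<B}(-1)^i\binom{|\xi|}{i}\Big)\prod_{j=1}^s\big(1-E_j(\xi)^{q-1}\big)$$

is a polynomial of degree less than $2B-1$. Hence $\sum_\xi(-1)^{|\xi|}H(\xi)=0$. Since $H(0)=1$, some $\xi\ne0$ has $H(\xi)\ne0$, and so all $E_j(\xi)=0$. The first factor is $\pm\binom{|\xi|-1}{B-1}$, which by Lucas's theorem is nonzero only if $B$ divides $|\xi|$. Thus $|\xi|=B$, as required.

On the final matrix, $P$ agrees with $\varphi$ and gives a tuple of $R$. Every input to $\Psi$ can occur as a column, so $\Psi$ is Boolean-valued and the claim follows.

By Proposition 3.1, $\Psi$ is a dictator. Setting $y=0$ shows that the multilinear polynomial induced by $P$ on the blocks involves at most one of any $s$ variables when the others are zero. Its degree is less than $s$, so it has no nonlinear monomial and at most one linear one. □

From here through the proof of Proposition 5.5, we assume that $\Lambda=\mathbb Z^{s'}$ and delete the twin columns, writing $R$ and $s$ for $R'$ and $s'$. This relation is not the full cube. The distribution $\nu$ has no Abelian embedding, and its covariance matrix is nonsingular.

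We call the situation *folded* if the original relation had complementary twins. In that case $p=1/2$, and every slice polymorphism is *odd*, meaning that $\varphi(\bar a)=1-\varphi(a)$. Every odd polymorphism of $R$ is then a dictator by Proposition 3.1. In the unfolded case, $R$ has no constant tuple and all of its polymorphisms are dictators.

We give the cube the product measure of mean $p$. A subset is *$(\alpha,r)$-thick* if it has relative measure at least $\alpha$ in every subcube of codimension at most $r$.

**Lemma A.3** *For every $\alpha>0$ there are $r$ and $c>0$ such that, if $A_1,\dots,A_s$ are $(\alpha,r)$-thick, a $\nu$-random matrix has $x^j\in A_j$ for all $j$ with probability at least $c$.*

**Proof.** Let $4c=(\alpha/2)^{s/\kappa}$, with $\kappa$ as in Theorem 3.4. For a function $f$ with values in $[0,1]$, the part of $f-T_{1-\delta}f$ of degree at most $d$ has norm at most $d\delta$. By Theorem 3.2, for small $\delta>0$, replacing all of the $f_j$ with $T_{1-\delta}f_j$, one at a time, changes $\mathbb E\prod_jf_j(x^j)$ by at most $c$. Theorems 3.3 and 3.4 now give a $\theta>0$ such that

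$$\mathbb E\prod_jf_j(x^j)\ge2c \tag{3}$$

whenever each $f_j$ has mean at least $\alpha$ and each $T_{1-\delta}f_j$ has influences at most $\theta$.

We obtain small influences by the regularity argument of Jones (2016). Let the $f_j$ be the indicators of the $A_j$. Restrict a set of rows, initially empty, to random tuples. Consider the expectation of $\sum_j\|T_{1-\delta}f_j\|_2^2$ for the restricted functions. It is at most $s$. Restricting one more coordinate increases each term, on average, by $(1-\delta)^{-2}-1$ times that coordinate's influence on $T_{1-\delta}f_j$.

If more than half of the restrictions, by probability, leave an influence above $\theta$, add one offending coordinate for each of them. The expectation increases by a fixed positive amount. The process therefore stops with a set of bounded size $r$. By thickness, (3) applies after at least half of the restrictions. □

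**Lemma A.4** *For every $\eta>0$ there is an $\epsilon>0$ with the following property. Suppose that $f:\{0,1\}^N\to\{0,1\}$, odd in the folded case, maps a $\nu$-random matrix into $R$ with probability at least $1-\epsilon$. Then $f$ agrees with a dictator on measure at least $1-\eta$.*

**Proof.** Otherwise there is a sequence of counterexamples whose failure probabilities tend to zero. Adding dummy arguments, we may assume that $N\to\infty$.

**1. Two coordinates rarely matter together.** We claim that, uniformly over pairs of coordinates, a random restriction of all other coordinates leaves a function depending on both with probability $o(1)$.

Suppose not. Along a subsequence, some function $\psi(x_1,x_2)$ depending on both arguments occurs with probability at least a fixed $\alpha\le1/16$. Color each assignment to the other coordinates with the restriction that it produces. There are sixteen colors.

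For every $r$, a set of measure at least $\alpha$ is $(\alpha/2,r)$-thick inside some subcube of bounded codimension. Indeed, whenever thickness fails, passing to a suitable parallel subcube raises the relative measure by at least $\frac\alpha2\min(p,1-p)^r$.

Let $m=1+256|R|$. We attach labels from $\{0,\dots,m\}$ to boundedly many of the other coordinates. There is one stage for each $l\in\{1,\dots,m\}$ and $b\in\{0,1\}$, in lexicographic order. At stage $(l,b)$:

- Give the value $1-b$ to the coordinates already labeled $l$, and the value $b$ to the other labeled coordinates.
- Choose a color $c_{l,b}$ of relative measure at least $\alpha$ in this subcube. At the first stage choose $\psi$.
- Fix further coordinates to make this color thick. Label them $0$ if they were fixed to $b$, and $l$ if they were fixed to $1-b$.

Choose the thickness parameters from the last stage backward. We can then ensure that each color stays thick enough for Lemma A.3, with density $\alpha/2$, however the coordinates labeled at later stages are set.

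In the folded case, perform only the stages with $b=0$ and put $c_{l,1}(x)=1-c_{l,0}(\bar x)$. Its thickness follows by complementing all coordinates.

Now give values $y_0,\dots,y_m$ to the labels. If $l$ is the first label with $y_l\ne y_0$, the color $c_{l,y_0}$ is thick in the resulting subcube. By the pigeonhole principle, there are $|R|$ labels $l\ge2$ with the same pair $(c_{l,0},c_{l,1})$, which we call $(c_0,c_1)$. Define

$$\Psi(x_1,x_2,y_0,y_1)=\begin{cases}c_{1,y_0}(x_1,x_2),&\text{if }y_1\ne y_0;\\ c_{y_0}(x_1,x_2),&\text{otherwise.}\end{cases}$$

Take any four tuples of $R$ as rows for the arguments of $\Psi$. Assign all of the tuples of $R$ to the $|R|$ selected labels, and assign the row of label $0$ to the remaining labels $l\ge2$. In each column, the first label that differs from label $0$ exists and is either $1$ or a selected label.

By Lemma A.3, with probability bounded away from zero a $\nu$-random matrix has these prescribed rows and has in each column the color that defines $\Psi$. The failure probability of $f$ tends to zero, so $\Psi$ maps the four rows into $R$. Thus $\Psi$ is a polymorphism, and it is odd in the folded case. But $\Psi(x_1,x_2,0,1)=\psi(x_1,x_2)$, a contradiction.

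**2. Some coordinate almost always matters.** Let $A_i$ be the set of vectors at which flipping coordinate $i$ changes $f$. Split it into $A_i^+$, where $f=x_i$, and $A_i^-$, where $f=1-x_i$. By the first step, flipping any given coordinate changes membership in $A_i^\pm$ with probability $o(1)$. Also, $A_i\cap A_j$ has measure $o(1)$ for $i\ne j$.

Order the coordinates by decreasing measure of $A_i$, and pass to a subsequence on which the measure of each $A_i^\pm$ converges. Let $\beta_i$ be the limiting measure of $A_i$. Then $\beta=\sum_i\beta_i\le1$.

We use a simple observation. If each coordinate flip changes membership in a set with probability at most $\gamma$, then its relative measure in any subcube of codimension $r$ is within $r\gamma/\min(p,1-p)^r$ of its measure.

Suppose that $\beta<1$. For fixed $k$, let $Z_b$ be the set of vectors outside $A_1,\dots,A_k$ at which $f=b$. Eventually one of $Z_0,Z_1$ has measure at least $(1-\beta)/3$, and in the folded case both do. A coordinate flip changes membership in $Z_b$ with probability at most $\beta_{k+1}+o(1)$.

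For large $k$, these sets are thick enough for Lemma A.3. That lemma puts a constant tuple in $R$ in the unfolded case, and every tuple in $R$ in the folded case. Both are impossible, so $\beta=1$.

**3. The dictator is unique.** Suppose that two of the sets $A_i^\pm$ have positive limiting measure. By the observation, both remain thick after the one or two coordinates concerned are fixed. Prescribe the rows in those coordinates, and use Lemma A.3 to place each column in whichever of the two sets we wish.

If the sets are $A_i^+$ and $A_i^-$, this shows that $R$ is closed under complementing any positions. If they involve different coordinates, placing all columns in one set shows that each of the two dictators preserves $R$. Mixing the sets then shows that any entry of a tuple can be replaced with the corresponding entry of another tuple. Either way $R$ is the full cube, a contradiction.

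Hence one of the sets $A_i^\pm$ has measure $1-o(1)$, contrary to the choice of the counterexamples. □

A random pair $(a,b)\in\Omega_N^2$ is *invariant* if its distribution is unchanged by simultaneous permutation of the coordinates. Its operator $Kf(a)=\mathbb E[f(b)\mid a]$ is scalar on each level.

**Lemma A.5** *Suppose that a sequence of invariant pairs has the property that, as $N\to\infty$, any fixed number of the pairs $(a_i,b_i)$ become independent with a common distribution. Suppose that in this distribution some value of $b_i$ is compatible with both values of $a_i$. For every $\eta>0$ there is a $d$ such that, for large $N$, all eigenvalues on levels $d$ and above have absolute value at most $\eta$.*

**Proof.** For $e\ge d$, evaluate $K\chi_e$ at a vector $a$ beginning with $e$ copies of $10$. The eigenvalue is $\mathbb E[\chi_e(b)\mid a]$. Its absolute value is at most the conditional probability that $b_{2i-1}\ne b_{2i}$ for all $i\le d$. By invariance, this probability depends only on the first $2d$ entries of $a$. By hypothesis, it tends to $\rho^d$ for a fixed $\rho<1$. □

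**Proposition 5.5** *If $\Lambda=\mathbb Z^{s'}$, there is an $N_0$ such that, for all large multiples $N$ of $N_0$, every slice polymorphism on $\Omega_N$ is a dictator.*

**Proof.** Choose $N_0$ so that each $N_0\nu(\tau)$ is an integer of size at least twice the original arity. Let $\mu$ be the uniform distribution on exact $\nu$-matrices with $N_0$ rows, viewed as $s$-tuples of columns.

This distribution has no Abelian embedding. Given one, we could subtract constants so that all of the maps vanish on one matrix. Their values would generate a nontrivial finitely generated Abelian group, which has a quotient of prime order. This would contradict Lemma A.2.

Below, $a^1,\dots,a^s$ are the columns of a uniformly random exact $\nu$-matrix with $N$ rows. Let $U$ be the operator that applies $\lfloor\delta N\rfloor$ random swaps. By Proposition 3.5, for large $N$ its eigenvalue on $V_d$ is nonnegative and lies between $1-2d\delta$ and $e^{-d\delta/2}$.

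**1. Adding noise.** We claim that for every $\epsilon>0$, all sufficiently small $\delta>0$, and large $N$, any functions $f_j:\Omega_N\to[0,1]$ satisfy

$$\Big|\mathbb E\prod_jf_j(a^j)-\mathbb E\prod_jUf_j(a^j)\Big|\le s\epsilon. \tag{4}$$

Replace the functions one at a time. If (4) fails, then some $g=f_j-Uf_j$ has correlation at least $\epsilon$ with a product of bounded functions of the other columns.

We can generate the matrix by choosing a random partition into blocks of size $N_0$ and filling the blocks independently according to $\mu$. For at least an $\epsilon/2$ fraction of the partitions, the conditional correlation is at least $\epsilon/2$ in absolute value.

Let $T_{1/2}$ resample each block independently with probability $1/2$. On these partitions, Theorem 3.2 bounds $\langle g,T_{1/2}g\rangle$ below by a positive constant independent of $\delta$ and $N$. On all others it is nonnegative. Averaging over partitions gives $\langle g,Kg\rangle\ge\gamma$ for such a constant $\gamma>0$, where $K$ is the operator of an invariant pair.

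Any fixed number of coordinates lie in different blocks with probability tending to one, so Lemma A.5 applies to $K$. For a suitable $d$, the levels above $d$ contribute at most $\gamma/2$. The other levels contribute at most $(2d\delta)^2$. This is a contradiction when $\delta$ is small.

**2. Passing to the cube.** Let $\varphi$ be a slice polymorphism. For $x\in\{0,1\}^N$, let $x^*$ be a uniformly random nearest point of $\Omega_N$, and put $F(x)=\mathbb E\,U\varphi(x^*)$.

Couple a $\nu$-random matrix $x$ with the exact matrix $a$ by overwriting randomly chosen surplus rows with the missing tuples, in random order. The expected number of changed rows is $O(\sqrt N)$. Thus $((x^j)^*,a^j)$ is an invariant pair in which each coordinate differs with probability $o(1)$.

Testing on $\chi_d$ shows that the eigenvalue of this pair on each fixed level tends to one. The weight of $U\varphi$ on high levels decays uniformly in $N$. For fixed $\delta$, it follows that

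$$\mathbb E\,|F(x^j)-U\varphi(a^j)|=o(1),$$

uniformly in $\varphi$.

Write $F_1=F$ and $F_0=1-F$. For each $\tau\notin R$, apply (4) to the indicators of $\varphi=\tau_j$. Their product vanishes on every exact matrix, so

$$\mathbb E\prod_jF_{\tau_j}(x^j)\le s\epsilon+o(1).$$

Choose a Boolean function $f$ by independently setting $f(x)=1$ with probability $F(x)$. In the folded case, make one choice for each complementary pair, so that $f$ is odd. The columns $x^j$ are distinct and noncomplementary with probability $1-o(1)$. The expected failure probability of $f$ is therefore at most $2^ss\epsilon+o(1)$.

Fix $\eta>0$. If $\epsilon$ is small enough, Markov's inequality and Lemma A.4 show that, with probability at least $1/2$, $f$ is within $\eta$ of a dictator. For each of the $2N$ dictators $h$, the distance from $f$ to $h$ has mean $\mathbb E|F-h|$ and exponentially small variance. Hence some $h$ has $\mathbb E|F-h|\le2\eta$.

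Moving from $x$ to $x^*$ and applying the random swaps gives a uniform point of $\Omega_N$. It changes the value of $h$ with probability at most $2\delta+o(1)$. Thus

$$A=\{a\in\Omega_N:\varphi(a)\ne h(a)\}$$

has measure $\omega\le2\eta+2\delta+o(1)$, which we can make as small as we wish.

**3. Removing the error.** If $s\omega<\min_\tau\nu(\tau)$, each tuple of $R$ occurs as the row read by $h$ in some exact matrix with no column in $A$. So $h$ preserves $R$.

Choose $b$ such that $h=b$ on at least half of $A$. We can also require that some $\tau\in R$ has an entry $\tau_j=b$ whose complementation takes $\tau$ outside $R$. In the unfolded case this holds for both values of $b$, since otherwise $R$ would contain a constant tuple. In the folded case it holds for at least one value, since $R$ is not the full cube. That suffices because $A$ is then closed under complementation.

Condition on any value of $a^j$ in $A$ with $h(a^j)=b$. With probability at least $\nu_{\min}=\min_\tau\nu(\tau)$, the function $h$ maps the matrix to $\tau$. When this happens, some other column must also lie in $A$. Therefore

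$$\sum_{k\ne j}\Pr[a^j\in A,\ a^k\in A]\ge\nu_{\min}\,\omega/2. \tag{5}$$

There are no twins, so Lemma A.5 applies to each pair $(a^j,a^k)$. Choose $d$ such that all eigenvalues above level $d$ have absolute value at most $\nu_{\min}/(4s)$.

Let $g$ be the projection of $1_A$ onto the levels up to $d$. Hölder's inequality and Proposition 3.5 give

$$\|g\|_2^2=\langle g,1_A\rangle\le C_d\|g\|_2\,\omega^{3/4}.$$

The left side of (5) is consequently at most $\nu_{\min}\omega/4+sC_d^2\omega^{3/2}$. For sufficiently small $\omega$, this forces $\omega=0$. □

We now return to the original relation and the notation of Section 6. Applying $\iota$ to the columns of an exact $\nu$-matrix gives a matrix whose rows include every local $R$-tuple at $t_0$ at least four times. Call its images under $\Gamma$ the *$R$-matrices*. These are the instances of (1). The choice of exact matrix does not matter, since all are row permutations of one another. Define the *swap matrices* in the same way from $\lambda$.

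The orbit $Y$ consists of all vectors having a prescribed number of entries in each $G$-orbit of $L$. Each of these numbers is at least four.

**Lemma A.6** *Let $a\in Y$. For at most four coordinates $i$, prescribe a local $R$-tuple beginning with $a_i$. Some $R$-matrix has first column $a$ and the prescribed rows. The same holds for swap tuples and swap matrices.*

**Proof.** Since $G$ is transitive on the sites, the original matrix has distinct rows that are $G$-equivalent to the prescribed ones. Move them into place using $\Gamma$. In the remaining coordinates, the first column and $a$ have equally many entries in each $G$-orbit. An element of $\Gamma$ acting only on those coordinates makes them equal. □

Call two points *adjacent* if they belong to a common site. This makes $L$ a connected graph. An *exchange* on the coordinates $i,j$ replaces entries $(x,y^g)$ with $(y,x^g)$, where $x,y$ are adjacent and $g\in G$. Exchanges preserve $Y$ and are reversible.

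**Lemma A.7** *If two vectors of $Y$ agree on a set $J$ of at most two coordinates, they are connected by exchanges that avoid $J$.*

**Proof.** Every $G$-orbit occurs at least twice outside $J$. Any entry outside $J$ can therefore move to any adjacent point, with some other entry outside $J$ serving as its partner.

Suppose that $a_i=x$, and let $g$ be a generator of $G$. Move this entry along a path $x=x_0,\dots,x_k$ to a point fixed by $g$. Now undo the moves of the partners in reverse order, while the entry follows $x_k^g,\dots,x_0^g$. Each of these steps is again an exchange. The net effect is to replace $x$ with $x^g$ and change nothing else. Hence any entry outside $J$ can be moved freely within its orbit.

If two orbits contain adjacent points, one exchange makes any two entries in those orbits trade orbits. The graph of orbits is connected, and every orbit is present outside $J$. Since the transpositions along a connected graph generate the symmetric group, we can rearrange the orbits arbitrarily among the coordinates outside $J$. Combining the two operations proves the lemma. □

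**Proposition 6.1** *The augmented constraint (1) has a solution if and only if the homogeneous system is satisfiable.*

**Proof.** Given a solution of the system, let $\psi(h)$ be the value of the point $h$ on the assignment to its window. This is well defined on shared points. Every row of an $R$-matrix is a local $R$-tuple, so $\varphi(a)=\psi(a_1)$ solves (1).

Conversely, let $\varphi$ solve (1). For each $\gamma\in\Gamma$, the function $a\mapsto\varphi(\iota(a)^\gamma)$ is a slice polymorphism. By Theorem 5.2, the columns of every swap matrix satisfy

$$\varphi(b^1)+\varphi(b^2)=\varphi(b^3)+\varphi(b^4). \tag{6}$$

**1. Disjoint exchanges do not interact.** Let $E$ and $E'$ be exchanges that apply to $a\in Y$ on disjoint pairs of coordinates. Say that $E$ replaces $(x,y^g)$ with $(y,x^g)$, and $E'$ replaces $(u,v^{g'})$ with $(v,u^{g'})$. By Lemma A.6, there is a swap matrix with first column $a$ and with the rows

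$$(x,x,x,x),\quad(y,x,y,x)^g,\qquad(u,u,u,u),\quad(v,u,u,v)^{g'}$$

in these four coordinates.

Replacing the first two rows with $(y,x,y,x)$ and $(x,x,x,x)^g$ is the action of an element of $\Gamma$. It applies $E$ to column 1 and leaves columns 2 and 4 unchanged. The corresponding replacement of the last two rows applies $E'$ to column 1 and leaves columns 2 and 3 unchanged. The alternating sum of (6) over the four resulting matrices gives

$$\varphi(EE'a)-\varphi(E'a)=\varphi(Ea)-\varphi(a). \tag{7}$$

By (7) and Lemma A.7, the change in $\varphi$ caused by an exchange is independent of the entries in the other coordinates.

**2. Only one coordinate matters.** The function $\varphi$ is not constant, since $R$ has no constant tuple. By Lemma A.7 some exchange changes it, say one that applies when $(a_i,a_j)=(x,y)$. A nonzero difference of two bits determines both bits. Hence $\varphi$ is constant on the vectors with $(a_i,a_j)=(x,y)$.

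Any exchange avoiding $i$ and $j$ can be applied to one of these vectors, because every orbit occurs at least four times. It causes no change there, and therefore causes no change anywhere. By Lemma A.7, $\varphi(a)=\Psi(a_i,a_j)$ for a function $\Psi$ on $L^2$.

Now apply (7) to exchanges that move coordinates $i$ and $j$ separately, each with a partner outside $\{i,j\}$. Since $L$ is connected, the change in $\Psi$ from moving one argument to an adjacent point is independent of the other argument.

Some such change is nonzero, say in the first argument at $x$. Then $\Psi(x,\cdot)$ is constant. Changes in the second argument thus vanish at $x$, and hence everywhere. So $\varphi(a)=\psi(a_i)$ for some $\psi:L\to\{0,1\}$.

**3. Decoding.** By Lemma A.6, any local $R$-tuple can be placed in row $i$ of an $R$-matrix. The restriction of $\psi$ to the points at each site $t$ is therefore a polymorphism of $R$, with arguments indexed by $\Sigma_t$.

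By Proposition 3.1, it is $h\mapsto h(\sigma)$ or $h\mapsto1-h(\sigma)$ for some $\sigma\in\Sigma_t$. Since $\Sigma_t$ is closed under complementation, the values of $\psi$ on the variables of the window form an allowed assignment. Thus $\psi$ solves the system. □

**Proof of Theorem 2.4.** Only the hardness claims remain.

For $\mathrm{Var}(R)$, the relation $R^{\rm lev}$ is reduced. Apply Propositions 4.3 and 6.1 to it. The group $\Gamma$ is transitive on $Y$, and by Proposition 2.3 we may replace $R^{\rm lev}$ with $R$ in the resulting constraint.

For $\mathrm{Lit}(R)$, apply the construction to

$$R^\pm=\{(\tau,\bar\tau):\tau\in R^{\rm cen}\},$$

which is reduced and has $p=1/2$. Coordinatewise negation on $L^N$ has no fixed point, commutes with $\Gamma$, and sends $\iota(a)$ to $\iota(\bar a)$. We can therefore regard $Y$ as a set of literals on which $\Gamma$ acts transitively. Impose $R$ on the first half of the arguments of the constraint (1).

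By Proposition 2.3, a solution of this augmented constraint solves (1) for $R^\pm$, so the system is satisfiable. Conversely, the solution $\varphi(a)=\psi(a_1)$ in the proof of Proposition 6.1 respects negation.

In both cases $|L|$ is polynomial and $N$ is bounded. We can list $Y$ and generators for $\Gamma$ in polynomial time. Finally, each point of $L$ lies in boundedly many local tuples, so each element of $Y$ is a column of boundedly many $R$-matrices. □
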